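\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\link}{\mathrm{link}}
\newcommand{\ramp}{\mathrm{ramp}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Tight bounds under SETH on approximation schemes
for the $k$-{\sc Sink Location} problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A dynamic network is a graph whose edges have capacities and transit times, and
whose sources hold supplies. The $k$-{\sc Sink Location} problem asks for $k$
points of an undirected network, at vertices or along edges, to which all the
supply can be evacuated as early as possible. Belmonte, Higashikawa, Katoh and
Okamoto gave, for every fixed $k$, an approximation scheme that samples about
$1/\varepsilon$ points on each of the $m$ edges and tries all
$O((m/\varepsilon)^k)$ combinations. In this paper, we show that this exhaustive
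search is essentially optimal under the Strong Exponential Time Hypothesis
(SETH). For every fixed $k$, the exponent $k$ of $1/\varepsilon$ cannot be
lowered, whatever polynomial in the input size is allowed, and even if all edges
but one have capacity~1. The exceptional edge matters: for bounded integer
capacities, we give a scheme with exponent $k-1$, which is optimal under SETH
already for unit capacities. Finally, for general capacities, SETH excludes time
$O((m/\varepsilon)^{k-\delta})$ with $\delta>0$ whenever $1/\varepsilon$ is a
fixed positive power of $m$.
\end{abstract}

\section{Introduction}

Flows over time are a standard model for evacuation, since they account for both
distance and congestion. When the shelters are given, a quickest evacuation can
be found in polynomial time, by a theorem of Hoppe and Tardos~\cite{HT}. In the
$k$-{\sc Sink Location} problem, the $k$ shelters must be chosen as well. In an
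undirected network they may lie inside edges, so that even a single edge offers
exponentially many candidates. Belmonte, Higashikawa, Katoh and
Okamoto~\cite{BHKO} dealt with this by sampling every edge at regular intervals.
Their fully polynomial-time approximation scheme (FPTAS) for fixed $k$ calls the
algorithm of Hoppe and Tardos $O((|V|+|E|/\varepsilon)^k)$ times. One might hope
to replace the sampling with a search that exploits the structure of flows, or at
least to choose the edges and the positions on them separately. In this paper, we
determine how much can be saved in this way.

{\em Related work.} Polynomial-time algorithms are known for special networks,
such as paths~\cite{BGHKK} and trees~\cite{MUMF,CG}, usually with confluent flows
when there are several sinks. Higashikawa, Nishii, Teruyama and
Tokuni~\cite{HNTT} solved the case of one sink in a grid with uniform capacities
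and transit times. For general graphs, Belmonte et al.~\cite{BHKO} proved
$W[2]$-hardness parameterized by $k$, and asked whether the problem is polynomial
for fixed $k$. Their reduction has unit transit times and does not address the
dependence on $\varepsilon$. We know of no published lower bound on this
dependence, and of no published improvement of it. For a geometric relative,
Euclidean $k$-center, Blank et al.~\cite{Blank} recently proved lower bounds on
approximation schemes under the Exponential Time Hypothesis.

{\em Some definitions.} We use the model of~\cite{BHKO}. An instance $I$ consists
of an undirected graph $G=(V,E)$, positive integer capacities $c(e)$ and transit
times (or lengths) $\tau(e)$, and a set $S\subseteq V$ of sources with
nonnegative integer supplies $\sigma(s)$. We write $m=|E|$, and $|I|$ for the
binary size of $I$. A {\em position} is a vertex, or a point of an edge at
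integer distance from its ends. Time proceeds in steps $0,1,2,\ldots$ At each
step at most $c(e)$ units enter $e$, and they leave it $\tau(e)$ steps later. As
in~\cite{BHKO}, an edge may be treated as two opposite arcs. For a set $X$ of
positions, called {\em sinks}, $G_X$ is the graph obtained by subdividing the
edges at $X$, and $\OPT(X)$ is the first step by which all the supply can reach
$X$ in $G_X$. The minimum of $\OPT(X)$ over $|X|\le k$ is denoted by $\OPT$. A
{\em $(1+\varepsilon)$-approximation}, for $0<\varepsilon\le1$, is a set $X$ with
$|X|\le k$ and $\OPT(X)\le(1+\varepsilon)\OPT$. SETH~\cite{IP} states that for
every $\delta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF
formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

{\em Our contribution.} Our main result is that the FPTAS of~\cite{BHKO} has the
best possible exponent of $1/\varepsilon$, for each value of $k$. The degree of
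the polynomial in $|I|$ below may depend arbitrarily on $k$.

\begin{theorem}\label{thm:eps}
Assume SETH, and fix $k\ge1$ and $\delta>0$. No algorithm computes a
$(1+\varepsilon)$-approximation for $k$-{\sc Sink Location}
\begin{itemize}
\item[(a)] in time $(1/\varepsilon)^{k-\delta}\,|I|^{O(1)}$, even if all edges
but one have capacity~1;
\item[(b)] for $k\ge2$, in time $(1/\varepsilon)^{k-1-\delta}\,|I|^{O(1)}$, even
if all edges have capacity~1.
\end{itemize}
\end{theorem}

The reduction runs in polynomial time. In particular, the question of Belmonte et
al.\ has a negative answer for every $k\geq1$, unless $\mathrm{P}=\mathrm{NP}$.
Theorem~\ref{thm:eps} leaves room for an algorithm that tries only
$(m+1/\varepsilon)^k$ solutions. Our second result shows that the factors $m^k$
and $\varepsilon^{-k}$ do multiply.

\begin{theorem}\label{thm:joint}
Assume SETH, and fix $k\ge1$ and $\gamma,\delta>0$. No algorithm computes a
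$(1+m^{-\gamma})$-approximation for $k$-{\sc Sink Location} in time
$O(m^{(1+\gamma)k-\delta})$, even if all numbers in the input are polynomially
bounded in $m$.
\end{theorem}

On these inputs the FPTAS takes time $m^{(1+\gamma)k+O(1)}$, where the $O(1)$
term pays for evaluating one solution and depends on neither $k$ nor $\gamma$. We
complement these bounds by showing that Theorem~\ref{thm:eps}(b) is tight too.

\begin{theorem}\label{thm:alg}
Fix $k,C\ge1$. If all capacities belong to $\{c,2c,\ldots,Cc\}$ for some integer
$c$, then a $(1+\varepsilon)$-approximation for $k$-{\sc Sink Location} can be
computed in time $(1/\varepsilon)^{k-1}\,|I|^{O(kC)}$.
\end{theorem}

The lower bounds rest on a gadget with unit capacities that reads $\nu$ bits from
the position of a sink, within a time horizon that exceeds $2^\nu$ by only a
polynomial factor. Its nested shape comes from the networks of
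Zadeh~\cite{Zadeh} and the counting gadget of Disser and Skutella~\cite{DS}. In
that gadget the capacities double from level to level, which we avoid by placing
sources at every level. Theorem~\ref{thm:joint} also uses the encoding of partial
assignments by vertices that P\u{a}tra\c{s}cu and Williams~\cite{PW} applied to
{\sc Dominating Set}. Theorem~\ref{thm:alg} builds on the observation
of~\cite{HKTT,HNTT} that few sets of sources matter when the capacities are
uniform and the sink has small degree.

\section{Hardness of $k$-{\sc Sink Location} for fixed $k$}

In this section, we prove Theorems~\ref{thm:eps} and~\ref{thm:joint}. We start
from the classical criterion for evacuation. Given $X$, a number $\theta>0$ and
$A\subseteq S\setminus X$, let
\[
o(A)=\max\Big\{\theta|f|-\sum_e\tau(e)f(e)\ :\ f\text{ is a static flow from $A$
to $X$ in $G_X$}\Big\},
\]
where $f$ obeys the capacities and $|f|$ is its value. The next statement
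combines the formula of Ford and Fulkerson for maximum dynamic flows with Klinz's
criterion, as presented by Hoppe and Tardos.

\begin{theorem}[\cite{FF,HT}]\label{thm:HT}
The function $o$ is nondecreasing and submodular. For a positive integer
$\theta$, we have $\OPT(X)\le\theta-1$ if and only if $\sigma(A)\le o(A)$ for all
$A\subseteq S\setminus X$. Moreover, $\OPT(X)$ can be computed in polynomial
time.
\end{theorem}

We will use the dual form of this criterion. Write $z^+=\max\{z,0\}$. A {\em
labelling} is a function $\pi:V(G_X)\to\mathbb{R}$ that vanishes on $X$. The {\em
cost} of an edge $vw$ is $c(vw)\,(|\pi(v)-\pi(w)|-\tau(vw))^+$. The {\em surplus}
of $\pi$ is the total supply of the sources $s$ with $\pi(s)\ge\theta$, minus the
total cost of the edges of $G_X$.

\begin{lemma}\label{lem:dual}
$\OPT(X)\le\theta-1$ if and only if no labelling has positive surplus.
\end{lemma}

\begin{proof}
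By linear programming duality, $o(A)$ is the least total cost of a labelling with
$\pi\ge\theta$ on $A$. If $\sigma(A)>o(A)$, such a cheapest labelling has
positive surplus. Conversely, if $\pi$ has positive surplus, then
$A=\{s\in S:\pi(s)\ge\theta\}$ satisfies $\sigma(A)>o(A)$. \qed
\end{proof}

For $a\le b$, let $[z]_a^b=\min\{(z-a)^+,\,b-a\}$ be the length of the part of
$[a,b]$ that lies below $z$. For $a\le b\le b'$ we have
\begin{equation}\label{eq:rules}
[z]_a^{b'}=[z]_a^b+[z]_b^{b'},\qquad
[z]_{a+d}^{b+d}=[z-d]_a^b,\qquad
[z]_a^b-[z']_a^b\le(z-z')^+ .
\end{equation}
Every vertex $v$ of our network, other than a source, has a {\em height} $h(v)$,
and we describe labellings by $z(v)=\pi(v)-h(v)$. We use two building blocks.
Their {\em contribution} is their share of the surplus, and is only considered
when no sink lies inside their edge or at their source.
\begin{itemize}
\item For $h(v)>h(w)$, $\link(v,w,d)$ is an edge $vw$ of capacity~1 and length
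$h(v)-h(w)+d$. Its cost is at least $(z(v)-z(w)-d)^+$, with equality if
$\pi(v)\ge\pi(w)$.
\item $\ramp(v,a,b)$ is a new source $s$ of supply $b-a$, joined to $v$ by an
edge of capacity~1 and length $\theta-h(v)-b$. It contributes at most $0$ if
$\pi(s)<\theta$, and at most $b-a-(b-z(v))^+$ otherwise. Hence it contributes at
most $[z(v)]_a^b$. If $\pi(v)<\theta$, this bound is attained by $\pi(s)=\pi(v)$
or by $\pi(s)=\theta$.
\end{itemize}

We are now ready to describe the reduction. Let $\varphi$ be a CNF formula with
clauses numbered $1,\ldots,M$, whose variables are divided into $r\ge1$ blocks.
Block $j$ consists of $\nu\ge1$ {\em fine} variables
$\xi_{j,1},\ldots,\xi_{j,\nu}$ and $\lambda\ge0$ {\em coarse} variables. The
coarse variables will be encoded by the choice of an edge, and the fine variables
by a position on it. Let
\[
D_i=2^{i-1}(M+1),\quad R_i=(2^i-1)(M+1),\quad R=R_\nu,\quad \theta=10R(2\nu+5).
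\]
Thus $R_0=0$, $D_i=R_{i-1}+M+1$ and $R_i=R_{i-1}+D_i$. There is a {\em free}
version of the network, with $k=r$, and an {\em anchored} version, with $k=r+1$.
Both contain a vertex $g$ of height $10R$ and the following parts, where
$1\le j\le r$.
\begin{itemize}
\item {\em Cores.} Core $j$ has two vertices $u_j,v_j$ of height $2R$. For each
of the $2^\lambda$ assignments $\alpha$ to the coarse variables of block $j$, it
has a vertex $n_{j,\alpha}$ of height $0$, an edge $u_jn_{j,\alpha}$ of length
$2R$ and an edge $n_{j,\alpha}v_j$ of length $3R$. These edges have a capacity
$K_j$ specified below. For $0\le y\le R$, let $x_j(\alpha,y)$ be the point of
$n_{j,\alpha}v_j$ at distance $y$ from $n_{j,\alpha}$.

\item {\em Levels.} For $0\le i\le\nu$, create $p_{j,i}$ of height $10R(i+2)$ and
$q_{j,i}$ of height $10R(2\nu+3-i)$. We omit $j$ when it is clear. For
$1\le i\le\nu$, level $i$ of block $j$ consists of
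\begin{gather*}
\link(q_{i-1},p_i,0),\quad \link(q_{i-1},q_i,0),\\
\link(p_i,p_{i-1},D_i),\quad \link(q_i,p_{i-1},D_i),\quad \link(p_{i-1},g,0),\\
\ramp(p_i,D_i,R_i),\quad \ramp(q_i,D_i,R_i).
\end{gather*}

\item {\em Connectors.} Connector $j$ consists of $\link(p_{j,\nu},u_j,0)$,
$\link(q_{j,\nu},v_j,0)$, $\ramp(u_j,R,R+1)$ and $\ramp(v_j,R,R+1)$. Its two
sources are the {\em sentinels} of core $j$.

\item {\em Tests.} A test is a vertex $t$ of height $10R(2\nu+4)$, together with
$\ramp(t,0,1)$ and some links from $t$. It {\em reads} a vertex
$w\in\{p_{j,i},q_{j,i}\}$ in {\em slot} $\ell\in\{0,\ldots,M\}$ if it has
$\link(t,w,-R_{i-1}-\ell)$. For every $j$ and every $1\le i\le\nu$, a {\em guard
test} reads both $p_{j,i}$ and $q_{j,i}$ in slot $0$. For every clause $\ell$, a
{\em clause test} $t$ reads, in slot $\ell$, the vertex $p_{j,i}$ for each
literal $\xi_{j,i}$ of the clause and the vertex $q_{j,i}$ for each literal
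$\neg\xi_{j,i}$. It also has $\link(t,n_{j,\alpha},-R)$ whenever $\alpha$ makes a
literal of the clause true.

\item {\em Ground.} In the anchored version, add a vertex $x^*$ of height $0$,
$r\nu$ copies of $\link(g,x^*,0)$ and two copies of $\ramp(x^*,0,1)$. We regard
$x^*$ as a further core, with these two sources as its sentinels. In the free
version, add instead $r\nu$ {\em pins}, each consisting of $\link(g,u_1,-2R)$,
$\link(g,v_1,-R)$ and two copies of $\ramp(g,-R,0)$.
\end{itemize}
Let $M'=M$ if $\lambda>0$, and $M'=0$ otherwise. We set $K_j=1+M'$, except that
$K_1=1+M'+r\nu$ in the free version. Parallel links may be subdivided to obtain a
simple graph, as this changes neither the positions nor their evacuation times.

Call $X$ {\em regular} if it consists of one point $x_j(\alpha_j,y_j)$ for each
$j$, together with $x^*$ in the anchored version.

\begin{lemma}\label{lem:regular}
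If $|X|\le k$ and $\OPT(X)\le\theta-1$, then $X$ is regular.
\end{lemma}

\begin{proof}
Each sentinel has supply~1, so some sink lies within distance $\theta-1$ of it.
We say that this sink serves it. Every link and every ramp edge has length at
least $6R$ and has at most one end in a core. Distinct cores are therefore at
distance at least $12R$, and sentinels of distinct cores are at distance at least
$2(\theta-1-3R)+12R>2\theta$. As there are $k$ cores, each core has its own sink,
which serves both of its sentinels.

The sentinel edges at $x^*$ have length $\theta-1$, so the sink of this core is
$x^*$. Now consider core $j$. Its sentinel edges have length $\theta-1-3R$, and
the distance from $u_j$ to $v_j$ is $5R$. A sink on one sentinel edge would not
serve the other sentinel. Hence the sink is within $3R$ of both $u_j$ and $v_j$.
Every vertex of the core is at distance at least $3R$ from one of these two
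vertices, and every other vertex is at distance at least $6R$ from both. This
excludes all points outside the core. So the sink lies on a path
$u_jn_{j,\alpha}v_j$, at distance between $2R$ and $3R$ from $u_j$. \qed
\end{proof}

A regular set {\em encodes} an assignment as follows. The coarse variables of
block $j$ are given by $\alpha_j$. For the fine variables, we repeatedly fold the
interval $[0,R]$: let $(P_\nu,Q_\nu)=(y_j,R-y_j)$ and
\[
P_{i-1}=(\max\{P_i,Q_i\}-D_i)^+,\qquad Q_{i-1}=\min\{P_i,Q_i,R_{i-1}\}.
\]
We set $\xi_{j,i}$ to true if and only if $P_i\le Q_i$. By induction,
$P_i,Q_i\ge0$ and $P_i+Q_i=R_i$ for all $i$. Indeed, if
$\min\{P_i,Q_i\}\le R_{i-1}$, then the maximum is at least $D_i$ and the sum
drops by $D_i$. Otherwise $(P_{i-1},Q_{i-1})=(0,R_{i-1})$.

\begin{lemma}\label{lem:no}
If a regular set $X$ encodes an assignment that falsifies $\varphi$, then some
labelling has surplus $1/2$. This holds even if the $y_j$ are not integers.
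\end{lemma}

\begin{proof}
We first find a test $t^*$ that is linked to none of the vertices
$n_{j,\alpha_j}$, and such that $P_{j,i}\ge R_{i-1}+\ell+\frac12$ whenever $t^*$
reads $p_{j,i}$ in slot $\ell$, and likewise for $Q_{j,i}$ and $q_{j,i}$. If
$\min\{P_{j,i},Q_{j,i}\}\ge R_{i-1}+\frac12$ for some $j$ and some $i\ge1$, take
the corresponding guard test. Otherwise, for all $j$ and $i\ge1$,
\[
\max\{P_{j,i},Q_{j,i}\}>D_i-\tfrac12=R_{i-1}+M+\tfrac12 .
\]
In this case take the test of a falsified clause. Since its literals are false,
each vertex that it reads corresponds to the larger number of its pair.

Set $z(u_j)=y_j$, $z(v_j)=R-y_j$, $z(n_{j,\alpha_j})=y_j$, and
$z(n_{j,\alpha})=3R$ for $\alpha\ne\alpha_j$. Set $z(g)=0$, $z(p_{j,i})=P_{j,i}$
and $z(q_{j,i})=Q_{j,i}$. Set $z(t^*)=\frac12$, and $z(t)=-R$ for all other
tests. All these labels are below $\theta$, and the higher end of every link has
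the larger label. We can therefore label the sources so that the bounds for all
links and ramps hold with equality.

On the path $u_jn_{j,\alpha_j}v_j$, each label is the distance to the sink. Along
the other edges of core $j$, labels differ by at most $R$. So the cores cost
nothing. The connectors contribute $0$. In level $i$, the first four links cost
nothing and the link to $g$ costs $P_{i-1}$. Since $\min\{P_i,Q_i\}\le
R_i/2<D_i$, the two ramps contribute $(\max\{P_i,Q_i\}-D_i)^+=P_{i-1}$, which
cancels this cost. The anchored ground contributes $0$. In a pin, the links cost
$(2R-y_1)+y_1=2R$ and the ramps contribute $2R$. Finally, no link from a test
costs anything, the ramp at $t^*$ contributes $\frac12$, and the ramps at the
other tests contribute $0$. \qed
\end{proof}

For the converse we must bound the surplus of every labelling. The idea is that
raising labels above the values used in Lemma~\ref{lem:no} is paid for once, in
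the cores, and that the levels and the tests together never recover more than
this payment.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\OPT\le\theta-1$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, with coarse parts $\alpha_1,\ldots,\alpha_r$. In
each block $j$, let $(P_0,Q_0)=(0,0)$ and
\[
(P_i,Q_i)=
\begin{cases}
(Q_{i-1},\,P_{i-1}+D_i)&\text{if $\xi_{j,i}$ is true,}\\
(P_{i-1}+D_i,\,Q_{i-1})&\text{if $\xi_{j,i}$ is false.}
\end{cases}
\]
These are nonnegative integers with $P_i+Q_i=R_i$. The {\em low} vertex $w_{j,i}$
is $p_{j,i}$ in the first case and $q_{j,i}$ in the second. Let $X$ be the
regular set given by the $\alpha_j$ and $y_j=P_{j,\nu}$. Consider any labelling,
and put
\begin{gather*}
U_j=(z(u_j)-y_j)^++(z(v_j)-R+y_j)^+,\qquad Y_j=(z(n_{j,\alpha_j})-y_j)^+,\\
\Delta_{j,i}=[z(p_{j,i})]_{P_{j,i}}^{R_i}+[z(q_{j,i})]_{Q_{j,i}}^{R_i},\qquad
\mu_{j,i}=[z(w_{j,i})]_{R_{i-1}}^{D_i}.
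\end{gather*}
Note that $\Delta_{j,0}=0$. We bound the contribution of each part of the
network, using~\eqref{eq:rules} throughout. Costs are nonnegative, so we may
ignore any edge.

{\em Cores.} Let $n=n_{j,\alpha_j}$. The path $u_jnv_j$, subdivided at its sink,
costs at least
\[
K_j\big((z(u_j)-z(n))^++(z(n)-y_j)^++(z(v_j)-R+y_j)^+\big).
\]
The sum in parentheses is at least $U_j$ and at least $Y_j$. Hence core $j$
contributes at most
\begin{equation}\label{eq:core}
-(K_j-M')U_j-M'Y_j .
\end{equation}

{\em Connectors.} We have
\begin{align*}
[z(u_j)]_R^{R+1}-(z(p_{j,\nu})-z(u_j))^+
&\le[z(u_j)]_R^{R+1}+[z(u_j)]_{y_j}^R-[z(p_{j,\nu})]_{y_j}^R\\
&\le(z(u_j)-y_j)^+-[z(p_{j,\nu})]_{y_j}^R .
\end{align*}
The same holds for $v_j$, $q_{j,\nu}$ and $R-y_j$. So connector $j$ contributes
at most
\begin{equation}\label{eq:conn}
U_j-\Delta_{j,\nu}.
\end{equation}

{\em Levels.} Consider level $i$ of block $j$. The bounds for its links and ramps
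are symmetric in $p_i$ and $q_i$, so we may assume that $\xi_{j,i}$ is false.
Write $p=z(p_i)-D_i$, $q=z(q_i)$, $p'=z(p_{i-1})$, $q'=z(q_{i-1})$, and
$(P,Q,R')=(P_{i-1},Q_{i-1},R_{i-1})$. Then
\[
\Delta_{j,i}=[p]_P^{R'}+[q]_Q^{R'}+\mu_{j,i}+[q]_{D_i}^{R_i},
\]
so the two ramps contribute at most
\[
[p]_0^{R'}+[q]_{D_i}^{R_i}=\Delta_{j,i}-\mu_{j,i}+[p]_0^P-[q]_Q^{R'}.
\]
The links $q_{i-1}q_i$, $p_ip_{i-1}$ and $p_{i-1}g$ cost at least, respectively,
\begin{align*}
(q'-q)^+&\ge[q']_Q^{R'}-[q]_Q^{R'},\\
(p-p')^+&\ge[p]_0^P-[p']_0^P,\\
(p'-z(g))^+&\ge[p']_0^{R'}-z(g)^+.
\end{align*}
Subtracting, the level contributes at most
$\Delta_{j,i}-\Delta_{j,i-1}-\mu_{j,i}+z(g)^+$. The levels of block $j$ together
thus contribute at most
\begin{equation}\label{eq:level}
\Delta_{j,\nu}-\sum_i\mu_{j,i}+\nu\,z(g)^+ .
\end{equation}

{\em Tests.} A test $t$ that reads a low vertex $w_{j,i}$ in slot $\ell$
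contributes at most
\[
[z(t)]_0^1-\big(z(t)-z(w_{j,i})+R_{i-1}+\ell\big)^+
\le[z(w_{j,i})]_{R_{i-1}+\ell}^{R_{i-1}+\ell+1}.
\]
The tests that read $w_{j,i}$ use distinct slots, so these bounds add up to at
most $\mu_{j,i}$. Every guard test reads a low vertex. Since the assignment
satisfies $\varphi$, a clause test $t$ that reads no low vertex is linked to some
$n_{j,\alpha_j}$. It then contributes at most
\[
z(t)^+-(z(t)-z(n_{j,\alpha_j})+R)^+\le(z(n_{j,\alpha_j})-R)^+\le Y_j .
\]
There are at most $M'$ such tests. Hence all tests together contribute at most
\begin{equation}\label{eq:test}
\sum_{j,i}\mu_{j,i}+M'\sum_jY_j .
\end{equation}

{\em Ground.} In the anchored version $z(x^*)=0$, and the ground contributes at
most $-r\nu\,z(g)^+$. In the free version, the two links of a pin cost at least
\[
(z(g)-y_1+2R)^++(z(g)+y_1)^+-U_1\ \ge\ 2(z(g)+R)^+-U_1,
\]
while its ramps contribute at most $2[z(g)]_{-R}^0=2(z(g)+R)^+-2z(g)^+$. So a pin
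contributes at most $U_1-2z(g)^+$. By the choice of $K_1$, in both versions the
ground contributes at most
\begin{equation}\label{eq:ground}
(K_1-M'-1)U_1-r\nu\,z(g)^+ .
\end{equation}

The bounds~\eqref{eq:core}, \eqref{eq:conn} and~\eqref{eq:level}, summed over
$j$, together with~\eqref{eq:test} and~\eqref{eq:ground}, add up to $0$.
Lemma~\ref{lem:dual} now gives $\OPT(X)\le\theta-1$. \qed
\end{proof}

Suppose that $\varphi$ is satisfiable and that $\varepsilon\le1/\theta$. By
Lemma~\ref{lem:yes}, every $(1+\varepsilon)$-approximation $X$ has
$\OPT(X)<\theta$, and so $\OPT(X)\le\theta-1$. By Lemmas~\ref{lem:dual},
\ref{lem:regular} and~\ref{lem:no}, $X$ is regular and encodes a satisfying
assignment. We can therefore decide any formula $\varphi$ by computing $X$ and
checking whether it encodes a satisfying assignment. It remains to choose the
parameters.

\begin{proof}[of Theorem~\ref{thm:eps}]
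We may assume $\delta<1$. Let $\varphi$ be a $\kappa$-CNF formula with $N$
variables, where $\kappa$ is fixed, so that $M=N^{O(1)}$. Use the free version
with $r=k$ for~(a), and the anchored version with $r=k-1$ for~(b). Take
$\lambda=0$ and $\nu=\lceil N/r\rceil$, adding unused variables if necessary. All
capacities are~1, except on the two edges of core~1 in the free version. Their
common vertex has degree~2 and no supply, so we merge them into one edge.

The instance is built in time $N^{O(1)}$, and $\theta=2^{N/r}N^{O(1)}$. With
$\varepsilon=1/\theta$, an algorithm running in time
$(1/\varepsilon)^{r-\delta}|I|^{O(1)}$ would decide $\varphi$ in time
$2^{(1-\delta/r)N}N^{O(1)}$. As $\delta/r$ does not depend on $\kappa$, this
contradicts SETH. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:joint}]
By decreasing $\gamma$ and $\delta$ slightly, we may assume that $\gamma$ is
rational. Let $\varphi$ be as above and $\rho=(1+\gamma)k>1$. Use the free
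version with $r=k$ and $\nu=\lceil\gamma N/\rho\rceil$. This determines $\theta$,
and we take $\lambda=\lceil(\log_2\theta)/\gamma\rceil$. Since $\theta\ge2^\nu$,
we have $k(\nu+\lambda)\ge k\nu(1+1/\gamma)\ge N$, so the blocks can hold all the
variables. Moreover,
\[
\theta^{1/\gamma}\le2^\lambda\le m\le2^\lambda N^{O(1)}\le 2^{N/\rho}N^{O(1)}.
\]
Hence $m^{-\gamma}\le1/\theta$, and all numbers are polynomially bounded in $m$.
Building the network takes time $2^{N/\rho}N^{O(1)}$, and an algorithm running in
time $O(m^{\rho-\delta})$ would take time $2^{(1-\delta/\rho)N}N^{O(1)}$ on it.
This again contradicts SETH. \qed
\end{proof}

\begin{remark}
Theorems~\ref{thm:eps} and~\ref{thm:joint} also hold in continuous time, with
sinks at arbitrary points. In that model the criterion of Theorem~\ref{thm:HT},
and hence that of Lemma~\ref{lem:dual}, characterizes evacuation by time
$\theta$~\cite{FT}. So the optimum is at most $\theta$ if $\varphi$ is
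satisfiable. Suppose that $X$ allows evacuation by time $\theta+\eta$, where
$\eta=1/(5|S|)$. A sentinel needs one unit of time to release its supply, so it
has a sink within distance $\theta-1+\eta$. The proof of Lemma~\ref{lem:regular}
shows that $X$ becomes regular when its sinks inside edges are moved by at most
$\eta$ along these edges. This delays each arrival by at most $\eta$. If the
resulting set encoded a falsifying assignment, we could take the labelling of
Lemma~\ref{lem:no} and raise the sources labelled $\theta$ to $\theta+2\eta$. Its
surplus for the horizon $\theta+2\eta$ would be at least $\frac12-2\eta|S|>0$, a
contradiction. It therefore suffices to use $5|S|\theta$ instead of $\theta$ when
choosing $\varepsilon$ and $\lambda$. Note that $|S|=N^{O(1)}$ does not depend on
$\lambda$.
\end{remark}

\section{Approximation scheme for bounded capacities}

In this section, we prove Theorem~\ref{thm:alg}, so all capacities belong to
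$\{c,2c,\ldots,Cc\}$. Call a position {\em interior} if it is not a vertex. A
sink at a vertex needs no sampling. If instead all $k$ sinks are interior, then
they absorb flow at rate at most $2kCc$, and we show that one of them can be
placed exactly.

\begin{lemma}\label{lem:last}
Given $k-1$ interior positions on distinct edges, and another edge $e$ with
$\tau(e)\ge2$, a best interior position on $e$ for the last sink can be found in
time $|I|^{O(kC)}$.
\end{lemma}

\begin{proof}
A finite evacuation time is at most the sum of all lengths and supplies. By
binary search, it suffices to find, for a given integer $\theta$, an integer $y$
with $0<y<\tau(e)$ such that the criterion of Theorem~\ref{thm:HT} holds when the
last sink is at distance $y$ from a fixed end of $e$, if there is one. Let $o_y$
be the corresponding function $o$, and let $L=2kC$.

The maximum defining $o_y(A)$ is attained by a flow whose values are multiples of
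$c$ and in which nothing leaves a sink. Such a flow has value at most $Lc$, so it
uses at most $L$ sources. Hence every $A$ has a subset $B$ with $|B|\le L$ and
$o_y(B)=o_y(A)$. Let
\[
\mathrm{cl}_y(B)=\{s\in S:\ o_y(B\cup\{s\})=o_y(B)\}.
\]
Monotonicity gives $A\subseteq\mathrm{cl}_y(B)$ for this subset, and
submodularity gives $o_y(\mathrm{cl}_y(B))=o_y(B)$ for every $B$. The criterion
is therefore equivalent to
\begin{equation}\label{eq:small}
\sigma(\mathrm{cl}_y(B))\le o_y(B)\qquad\text{for all $B\subseteq S$ with
$|B|\le L$.}
\end{equation}

Fix the two amounts of flow, both in $\{0,c,\ldots,Cc\}$, that enter the last
sink from its two sides. If they are feasible for $B$, the best objective value
is an affine function of $y$, found by solving one linear program. Thus $o_y(B)$
is the maximum of at most $(C+1)^2$ known affine functions. We compute them for
all $B$ with $|B|\le L+1$. Their crossing points divide $(0,\tau(e))$ into
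$|I|^{O(kC)}$ points and open intervals. On each of these, every set
$\mathrm{cl}_y(B)$ in~\eqref{eq:small} is constant and every $o_y(B)$ is affine.
So~\eqref{eq:small} defines an interval there, and we check whether it contains
an integer. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
On each edge $e$, let $t_e=\lceil\varepsilon\tau(e)/2\rceil$, and {\em sample}
the interior positions at distances $1,1+t_e,1+2t_e,\ldots$ from one end. There
are at most $2/\varepsilon+1$ samples on $e$, and every interior position of $e$
is within $t_e-1\le\varepsilon\tau(e)/2$ of one of them. Our algorithm evaluates
the following sets and returns the best one:
\begin{itemize}
\item every set of at most $k$ vertices and samples that contains at most $k-1$
samples;
\item every set of $k-1$ samples on distinct edges, completed by
Lemma~\ref{lem:last} on each other edge of length at least~2 in turn.
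\end{itemize}
This takes time $(1/\varepsilon)^{k-1}|I|^{O(kC)}$.

The ratio follows from the rounding argument of~\cite{BHKO}, which we recall.
Assume that $\OPT$ is finite, and let $X^*$ be an optimal solution with the
fewest interior sinks. Take an optimal routing in which each unit stops at the
first sink that it meets. No edge has two or more interior sinks, as these could
be replaced with the ends of the edge. An interior sink on an edge $e$ receives
supply from both sides, as otherwise it could be moved to an end of $e$. Hence
$\tau(e)\le2\,\OPT$, and there is a sample on $e$ within distance
$\varepsilon\,\OPT$ of this sink. Move any subset of the interior sinks to such
samples, and let every unit enter its last edge at the same step as before. This
respects the capacities and delays each unit by at most $\varepsilon\,\OPT$.

If $X^*$ has at most $k-1$ interior sinks, moving all of them gives a set of the
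first kind. Otherwise we move $k-1$ of them, and some set of the second kind is
at least as good as the result. \qed
\end{proof}

\section{Conclusion}

We have shown that, under SETH and for every fixed $k$, the optimal exponent of
$1/\varepsilon$ in an FPTAS for $k$-{\sc Sink Location} is $k$ on general
undirected networks, and $k-1$ when the capacities are bounded integers. We leave
two questions open. First, our clause tests create graphs of large treewidth, and
we do not know the optimal exponent on planar graphs or on graphs of bounded
treewidth. Second, Theorem~\ref{thm:joint} uses capacities that grow
polylogarithmically with $m$. For unit capacities, the best joint dependence on
$m$ and $1/\varepsilon$ remains to be determined.

\end{document}
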